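# Adaptation to an unknown mixing rate in nonparametric sequential change-point detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary multivariate time series is observed for $m$ steps and then monitored for about $mT$ steps for a fixed change in its contemporary distribution. If its strong mixing coefficients are known to be $O(r^{-a})$, the best worst-case detection delay is $m^{1/(1+a)+o(1)}$. We determine which delay exponents can be attained simultaneously when $a$ is unknown and false alarms must be asymptotically controlled for every $a$ above a given $a_0>0$. There are explicit critical levels, increasing to $T/(T+1)$. Between the $K$th and the next, a procedure can have the optimal exponent at any $K$ chosen values of $a$ and at no more, and its best possible exponents form a staircase. If the conditional false alarm rate is asymptotically at most $h/m$ per step, the critical values of $h$ are $h_1=1/e$ and $h_{K+1}=\exp(h_K-1)$. If that rate must be asymptotically equal to $h/m$, no adaptation is possible before time $m/h$ and complete adaptation is possible afterwards. Open-end procedures cannot adapt at any level below one. The bounds are attained with a detector based on empirical distribution functions.

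## 1 Introduction

Let $X_1,X_2,\dots$ be $d$-dimensional observations with continuous margins. The first $m$ of them, the *learning sample*, come from a stationary time series with unknown contemporary distribution function (d.f.) $F$. The next ones are inspected one at a time, up to time $n=\lfloor m(T+1)\rfloor$ for a fixed $T>0$, in order to decide between

$$H_0:\ \text{the same stationary series generates } X_1,\dots,X_n, \tag{1.1}$$

and

$$\begin{aligned}H_1:\ &\text{it generates } X_1,\dots,X_{k^\star},\text{ where } k^\star=\lfloor mc\rfloor,\ c\in[1,T+1),\text{ and a}\\ &\text{stationary series with contemporary d.f. } G\ne F \text{ generates the rest.}\end{aligned} \tag{1.2}$$

As in Chu, Stinchcombe and White (1996), guarantees are asymptotic in $m$, with the underlying series held fixed.

Kojadinovic and Verdier (2021) address this problem with detectors built from empirical d.f.s. Their limit theory holds when the strong mixing coefficients are $O(r^{-a})$ for some $a>1$, and their bootstrap is valid when $a>3+3d/2$. Following Margavio et al. (1995) and Anatolyev and Kosenok (2018), they ask that the probability of false alarm be the same at every step. They also introduce a weight function to speed up detection. That function is bounded away from zero, so their detectors need of the order of $\sqrt m$ observations to react to a fixed change.

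Later work has broadened the framework (Holmes, Kojadinovic and Verhoijsen, 2024; Boniece, Horváth and Trapani, 2026) and shortened the delay. Kutta and Dörnemann (2025) obtain small powers of $m$. Bastian and Kutta (2025) reach the order $\log m$, which is optimal for independent data (Yu et al., 2023). They cover dependent data whose partial sums are sub-Gaussian and admit a Gaussian approximation, and they give a version that adapts to heavy tails.

A user seldom knows how strong the serial dependence is. One would like a procedure that is valid under a weak assumption such as $a>1$, and that uses the learning sample to become faster when the dependence is milder. We are not aware of earlier work deciding whether this is possible. For fixed changes, and at the level of powers of $m$, we answer the question completely. Suppose that validity is required for all $a>a_0$, where $a_0>0$. The delay exponent $1/(1+a_0)$ is then always available, and the target is $1/(1+a)$.

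1. **A bound on false alarms buys an integer number of improvements.** Each bound on the distribution of the false alarm time determines an explicit $K^*\in\{0,1,\dots,\infty\}$. If $K^*$ is finite, the best one can do is to choose $K^*$ values above $a_0$ and act as if $a$ were rounded down to one of them or to $a_0$. If $K^*=\infty$, one procedure attains $1/(1+a)$ for every $a$ (Theorem 4.1). For $T=1$, level $1/4$ buys one value, level $1/3$ buys two, level $3/8$ buys three, and level $1/2$ buys all.
2. **Usual designs allow no improvement.** Take $a_0=1$, level 5% and $T\ge0.15$. Then the exponent $1/2$ cannot be lowered, even over finitely dependent series. For open-end procedures this is so at every level below one (Corollaries 4.2 and 4.3).
3. **An exactly constant false alarm rate gives all or nothing.** Suppose the false alarm time must have, asymptotically, the law given by a constant conditional probability $\xi_m\sim h/m$ per step. Then there is no adaptation before time $1/\xi_m$, and complete adaptation is possible afterwards (Theorem 4.5).

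The obstruction is that a stationary series may contain rare episodes that imitate a change. If they occur at rate $\lambda/m$, the first one falls in the monitoring period with probability about $e^{-\lambda}(1-e^{-\lambda T})$. A procedure that is fast on series without such episodes then raises a false alarm. Maximizing over $\lambda$ gives the first critical level, and episodes of $K$ different lengths give the $K$th. The episodes depend on $m$, whereas validity and speed are only assumed for fixed series. We bridge this gap by applying Baire's theorem successively in a nested family of spaces.

Several ingredients are classical. The exponent $1/(1+a)$ is the one suggested by Fuk–Nagaev inequalities for mixing sequences (Rio, 2017, Chapter 6). Our episodes are the busy periods of an infinite-server queue, a standard source of long memory (Cox, 1984). The thresholds rest on the theory of records (Rényi, 1962) and of maxima of mixing sequences (Loynes, 1965); see Li, Xie and Song (2016) for thresholds obtained by fitting extreme-value models. The negative results are related in spirit to the topological obstructions to testing of Dembo and Peres (1994), and to the non-existence of adaptive confidence intervals (Low, 1997).

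The second section formulates the problem and defines the critical levels. The third introduces the detector and the estimation of its threshold. The fourth states the main results, and the fifth concludes. Proofs are gathered in the appendices. Limits are for $m\to\infty$ unless stated otherwise.

## 2 The monitoring problem and its critical levels

### 2.1 Validity under the null

For a stationary sequence $(X_i)_{i\in\mathbb Z}$, let

$$\alpha_r=\sup\big\{|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')| : E\in\sigma(X_i,\,i\le0),\ E'\in\sigma(X_i,\,i\ge r)\big\}.$$

For $0<a<\infty$, let $\mathcal P_a$ be the class of stationary $d$-dimensional sequences with continuous margins and $\alpha_r=O(r^{-a})$. Let $\mathcal P_\infty$ consist of those that are *finitely dependent*, meaning that $\alpha_r=0$ for large $r$. We fix $a_0\in(0,\infty)$, put $\mathcal P=\bigcup_{a>a_0}\mathcal P_a$, and use the convention $1/\infty=0$.

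A *procedure* is a sequence $\tau=(\tau_m)$ of alarm times with values in $\{m+1,\dots,n\}\cup\{\infty\}$. The event $\{\tau_m\le k\}$ must be determined by $X_1,\dots,X_k$ and an auxiliary random element independent of the data.

A *spending function* is a nondecreasing map $A:[1,T+1]\to[0,1)$. We call $\tau$ *$A$-valid* if, under $H_0$ and for every sequence in $\mathcal P$,

$$\limsup_m\mathbb P(\tau_m\le mt)\le A(t),\qquad t\in[1,T+1]. \tag{2.1}$$

We call it *$A$-exact* if these probabilities converge to $A(t)$.

The choice $A\equiv\alpha$ only constrains the level. Kojadinovic and Verdier (2021, Section 3.1) ask that the conditional probability of false alarm at each step be $\xi_m=1-(1-\alpha)^{1/(n-m)}$. This implies exactness for

$$A(t)=1-e^{-h(t-1)},\qquad h=\lim_m m\xi_m=-T^{-1}\log(1-\alpha). \tag{2.2}$$

### 2.2 Delay exponents

Fix an interval $I=[t_1,t_2]$ of change times, with $1\le t_1<t_2\le T+1$. The main case is $I=[1,T+1]$.

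For $a\in(a_0,\infty]$, the *delay exponent* $\delta_\tau(a)$ is the infimum of the numbers $\rho\in(0,1)$ such that, under $H_1$,

$$\mathbb P(\tau_m>\lfloor mc\rfloor+m^\rho)\to0 \tag{2.3}$$

for every $c\in[t_1,t_2)$, every pre-change sequence in $\mathcal P_a$, and every post-change sequence in $\mathcal P$ with $G\neq F$. The two sequences may depend on each other in any way. If there is no such $\rho$, we set $\delta_\tau(a)=1$. The function $\delta_\tau$ is nonincreasing.

For a finite set $B\subset(a_0,\infty]$, define the *staircase*

$$\delta_B(a)=\frac1{1+\max\{b\in B\cup\{a_0\}: b\le a\}},\qquad a\in(a_0,\infty]. \tag{2.4}$$

It equals $1/(1+a)$ exactly when $a\in B$.

### 2.3 The critical spending functions

Let $\pi_0\equiv0$ and $\pi_K(1)=0$. For $K\ge1$ and $t>1$, let

$$\pi_K(t)=\max_{0=u_0\le u_1\le\dots\le u_K\le1}\ \sum_{j=1}^K(u_j-u_{j-1})(1-u_j^{t-1}). \tag{2.5}$$

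Let also $h_0=0$ and $h_{K+1}=\exp(h_K-1)$. The next result is proved in Appendix A.

**Proposition 2.1.** *For $t>1$, $\pi_K(t)$ increases strictly to $1-1/t$ as $K\to\infty$, and*

$$\pi_{K+1}(t)=(1-1/t)\,\big[t\{1-\pi_K(t)\}\big]^{-1/(t-1)}.$$

*Moreover $h_K\uparrow1$, $\pi_K(t)\le1-e^{-h_K(t-1)}$, and $\pi_K(t)/(t-1)\to h_K$ as $t\downarrow1$.*

In particular $\pi_1(t)=(t-1)t^{-t/(t-1)}$, which increases to one as $t\to\infty$. Some values follow.

| $K$ | 1 | 2 | 3 | 4 | limit |
|---|---|---|---|---|---|
| $\pi_K(2)$ | 1/4 | 1/3 | 3/8 | 2/5 | 1/2 |
| $h_K$ | 0.368 | 0.531 | 0.626 | 0.688 | 1 |

## 3 The detector and the estimation of its threshold

The three propositions of this section are proved in Appendix A.

### 3.1 A detector based on empirical distribution functions

Let $F_{j:k}$ be the empirical d.f. of $X_j,\dots,X_k$, and let $w=w_m=\lceil m^{1/(1+a_0)}\rceil$. Since $w=o(m)$, we may assume that $2w\le m$. For $k\ge2w$, define

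$$Z_m(k)=\max\Big\{\ell\in\{1,\dots,w\}:\ \sup_{x\in\mathbb R^d}|F_{k-2\ell+1:k-\ell}(x)-F_{k-\ell+1:k}(x)|>\frac1{\log m}\Big\}, \tag{3.1}$$

with $\max\emptyset=0$. Comparing two windows in this way is standard (see, e.g., Kifer, Ben-David and Gehrke, 2004). Here the detector records the largest *length* at which two adjacent windows disagree.

Set $\ell_m(a_0)=w$ and

$$\ell_m(a)=\big\lceil m^{1/(1+a)}e^{\sqrt{\log m}}\big\rceil,\qquad a\in(a_0,\infty].$$

For each $a>a_0$, we have $\ell_m(a)<w$ when $m$ is large.

**Proposition 3.1.**

1. *Under $H_0$, for a sequence in $\mathcal P_a$ with $a\in(a_0,\infty]$, $\ \mathbb P\{\max_{2w\le k\le n}Z_m(k)\ge\ell_m(a)\}\to0$.*
2. *Under $H_1$, with both sequences in $\mathcal P$, $\ \mathbb P\{Z_m(k^\star+L_m)\ge L_m\}\to1$ for all integers $L_m\to\infty$ with $L_m\le w$.*

### 3.2 A generic threshold estimation procedure

A simple threshold for a moving-window statistic is its largest past value. The next result gives the resulting false alarm probability, without assuming that the maxima have a limit law. Let $(V_k)$ be independent standard uniform variables, independent of the data.

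**Proposition 3.2.** *Let $(X_i)$ be stationary with $\alpha_r\to0$, and let $W_k=f_m(X_{k-2w+1},\dots,X_k,V_k)$ for arbitrary real measurable functions $f_m$. Let $M=\max_{2w\le k\le mt_1}W_k$ and let $H_m$ be its d.f. Then, for every $t>t_1$,*

$$\mathbb P(W_k\le M\text{ for all } mt_1<k\le mt)=\mathbb E\big\{H_m(M)^{t/t_1-1}\big\}+o(1).$$

If $M$ has a continuous d.f., the expectation equals $t_1/t$. If $W_k$ takes only $K+1$ values, it is at least $1-\pi_K(t/t_1)$. Rounding the detector therefore saves false alarms.

### 3.3 The procedures and their asymptotics

Let $B\subset(a_0,\infty]$ be finite. Let $\hat\ell$ be the smallest of the numbers $\ell_m(b)$, $b\in B\cup\{a_0\}$, that is strictly larger than $\max_{2w\le k\le mt_1}Z_m(k)$. Put $\hat\ell=w$ if there is none. When $t_1=1$, this threshold depends only on the learning sample.

Both of our procedures stop at the first $k\in\{m+1,\dots,n\}$ at which either $Z_m(k)=w$, or $mt_1<k\le mt_2$ and

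$$\begin{aligned}&Z_m(k)\ge\hat\ell &&\text{(procedure }\tau^B),\\ &Z_m(k)+V_k>\max_{2w\le i\le mt_1}\{Z_m(i)+V_i\}&&\text{(procedure }\tau^{\rm rec}).\end{aligned}$$

Write $\bar t=\min\{\max(t,t_1),t_2\}$.

**Proposition 3.3.** *Under $H_0$, for every sequence in $\mathcal P$ and every $t\in[1,T+1]$,*

$$\limsup_m\mathbb P(\tau_m^B\le mt)\le\pi_{|B|}(\bar t/t_1),\qquad \mathbb P(\tau^{\rm rec}_m\le mt)\to1-t_1/\bar t.$$

*Moreover, $\delta_{\tau^B}(a)\le\delta_B(a)$ and $\delta_{\tau^{\rm rec}}(a)\le1/(1+a)$ for all $a\in(a_0,\infty]$.*

## 4 The attainable detection delays

### 4.1 A bound on the probability of false alarm

Our main result states that no procedure improves on the delay exponents of Section 3.3. It is proved, with its corollaries, in Appendix C.

**Theorem 4.1.** *Let $A$ be a spending function and let*

$$K^*=\sup\{K\ge0:\ \pi_K(t/t_1)\le A(t)\text{ for all }t\in I\}.$$

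1. *Every $A$-valid procedure satisfies $\delta_\tau(a)\ge1/(1+a)$ for all $a\in(a_0,\infty]$.*
2. *If $K^*=\infty$, then $\tau^{\rm rec}$ is $A$-valid and attains this bound for all $a$.*
3. *If $K^*<\infty$, then for every $A$-valid procedure there is a set $B$ with $|B|\le K^*$ such that $\delta_\tau\ge\delta_B$ on $(a_0,\infty]$. Conversely, for every $B$ with $|B|\le K^*$, the procedure $\tau^B$ is $A$-valid and $\delta_{\tau^B}\le\delta_B$.*

Thus $K^*$ is the largest number of values $a>a_0$ at which one valid procedure can have the optimal exponent. The theorem includes the cases in which $A$ is exactly critical.

**Corollary 4.2.** *Let $I=[1,T+1]$.*

1. *If $A\equiv\alpha$, then $K^*=\sup\{K:\pi_K(T+1)\le\alpha\}$. In particular,*
$$K^*=0\iff\alpha<\frac{T}{(T+1)^{1+1/T}},\qquad K^*=\infty\iff\alpha\ge\frac T{T+1}.$$
2. *If $A(t)=1-e^{-h(t-1)}$, then $K^*=\sup\{K:h_K\le h\}$. In particular, $K^*=0$ if and only if $h<1/e$, and $K^*=\infty$ if and only if $h\ge1$. Theorem 4.1 then remains true when (2.1) is strengthened to*
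$$\limsup_m\mathbb P(\tau_m\le mt\mid\tau_m>ms)\le1-e^{-h(t-s)},\qquad1\le s<t\le T+1. \tag{4.1}$$

Below the first critical level, we can also bound the probability of a fast detection.

**Corollary 4.3.** *Let $\tau$ be valid for $A\equiv\alpha$ and let $0<\rho<1/(1+a_0)$. Then*

$$\inf\ \liminf_m\ \mathbb P(\tau_m\le\lfloor mc\rfloor+m^\rho)\le\frac{\alpha}{\pi_1(T+1)},$$

*where the infimum is over alternatives (1.2) with a finitely dependent pre-change sequence and i.i.d. post-change observations. Suppose instead that $\tau$ is open-end, with $\limsup_m\mathbb P(\tau_m<\infty)\le\alpha<1$ for every sequence in $\mathcal P$. Then the infimum, taken over all $c\ge1$, is at most $\alpha$.*

For $T=1$ and $\alpha=0.05$, the first bound is $0.2$. In the open-end case, the worst-case power within $m^\rho$ steps does not exceed the level.

**Remark 4.4.**

(a) The proof of the first claim of Theorem 4.1 only uses validity on $\mathcal P_a$. By Proposition 3.1, the fixed threshold $\ell_m(a)$ is valid on that class and has exponent at most $1/(1+a)$. So $1/(1+a)$ is indeed the optimal exponent when $a$ is known.

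(b) The lower bounds use only i.i.d. post-change observations from one arbitrary $G$. The pre-change d.f.s are mixtures of $G$ and one arbitrary $F_0\ne G$, both with continuous margins. The bounds therefore apply equally to monitoring the mean of bounded observations.

(c) All results remain true if the classes $\mathcal P_a$ are defined through absolute regularity coefficients; see Lemma B.1.

### 4.2 A constant probability of false alarm at each step

When the law of the false alarm time is prescribed, the intermediate staircases disappear. The following result is proved in Appendix D.

**Theorem 4.5.** *Let $A$ be a continuous spending function with $A(1)=0$, and let $S=1-A$.*

1. *If $t\mapsto tS(t)$ is nonincreasing on $I$, there is an $A$-exact procedure with $\delta_\tau(a)=1/(1+a)$ for all $a\in(a_0,\infty]$.*
2. *Otherwise, every $A$-exact procedure has $\delta_\tau(a)\ge1/(1+a_0)$ for all $a\in(a_0,\infty]$, and some $A$-exact procedure attains this bound.*

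For the law (2.2), $tS(t)$ increases strictly up to $t=1/h$ and decreases afterwards. Hence adaptation is impossible on any interval of change times that starts before $1/h$, and complete on any other. In terms of the observation index $k$, the transition is at

$$k\,\xi_m=1.$$

In the language of control charts, adaptation becomes possible once the available history is as long as the nominal in-control average run length $1/\xi_m$.

## 5 Concluding remarks

The false alarm constraint decides how much a monitoring procedure can exploit mild serial dependence. With a small level and a long horizon, the worst-case delay exponent is set by the strongest dependence against which the user wants protection. In particular, an open-end procedure with logarithmic delay on all finitely dependent series cannot hold any level below one on $\mathcal P_a$, for any finite $a$.

The results concern fixed changes and ignore factors $m^{o(1)}$. The lower bounds are worst-case statements, and for a fixed series they assert failure along a subsequence of sample sizes. They leave room for adaptation within narrower models, for instance under regularity conditions on the lengths of rare episodes. The procedures of Section 3 were designed to attain the bounds, and we have not studied their finite-sample behavior.

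## Appendix A: Proofs of Propositions 2.1, 3.1, 3.2 and 3.3

**Proof of Proposition 2.1.** The sums in (2.5) are lower Riemann sums for $\int_0^1(1-u^{t-1})\,du=1-1/t$. Hence $\pi_K(t)<1-1/t$ and $\pi_K(t)\to1-1/t$.

In a sum with $K+1$ terms, put $u=u_{K+1}$ and $u_j=uv_j$. The sum becomes

$$u-u^t+u^t\sum_{j=1}^K(v_j-v_{j-1})(1-v_j^{t-1}).$$

So $\pi_{K+1}(t)=\max_{u\in[0,1]}[u-u^t\{1-\pi_K(t)\}]$. The unique maximizer satisfies $u^{t-1}=1/[t\{1-\pi_K(t)\}]<1$, which gives the recursion. The increase is strict because $u=1$ gives $\pi_K(t)$.

The same substitution, together with $\max_{u\in(0,1]}u(x-\log u)=e^{x-1}$ for $x\le1$, shows by induction that

$$h_K=\sup_{0=u_0<u_1\le\dots\le u_K\le1}\sum_{j=1}^K(u_j-u_{j-1})\log(1/u_j). \tag{A.1}$$

These are lower Riemann sums for $\int_0^1\log(1/u)\,du=1$, so $h_K\uparrow1$.

Let $U$ equal $u_j$ with probability $u_j-u_{j-1}$, and $1$ with probability $1-u_K$. The sum in (2.5) is $1-\mathbb EU^{t-1}$. By Jensen's inequality and (A.1),

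$$\mathbb EU^{x}\ge\exp(x\,\mathbb E\log U)\ge e^{-h_Kx},\qquad x\ge0. \tag{A.2}$$

This proves the upper bound on $\pi_K$. Finally, fix the $u_j$, divide the sum in (2.5) by $t-1$ and let $t\downarrow1$. By (A.1), $\liminf_{t\downarrow1}\pi_K(t)/(t-1)\ge h_K$. ∎

**Proof of Proposition 3.1.** We use Theorem 1.3(1) of Bosq (1998). If $(Y_i)$ is a centered sequence with $|Y_i|\le1$ and strong mixing coefficients at most $\alpha_r$, then, for all $\varepsilon>0$ and integers $1\le q\le p/2$,

$$\mathbb P\Big(\Big|\sum_{i=1}^pY_i\Big|>p\varepsilon\Big)\le4e^{-\varepsilon^2q/8}+22(1+4/\varepsilon)^{1/2}\,q\,\alpha_{\lfloor p/(2q)\rfloor}. \tag{A.3}$$

Put $\eta=1/\log m$ and $p=\lfloor\eta\,\ell_m(a)/16\rfloor$. Consider the blocks $\{(i-1)p+1,\dots,ip\}$ contained in $\{1,\dots,n\}$. Call a block *good* if its empirical d.f. is uniformly within $\eta/4$ of $F$.

A window of length $\ell\ge\ell_m(a)$ consists of whole blocks and at most $2p$ other indices. If all blocks are good, its empirical d.f. is within $\eta/4+2p/\ell<\eta/2$ of $F$. Then $Z_m(k)<\ell_m(a)$ for all $k$. It remains to show that all blocks are good with probability tending to one.

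Let $N=\lceil8d/\eta\rceil$. Form the product grid of the marginal quantiles of orders $1/N,\dots,(N-1)/N$, together with $\pm\infty$. Since the margins are continuous, each $x$ lies between grid points $x^-\le x\le x^+$ with $F(x^+)-F(x^-)\le d/N\le\eta/8$. A block is therefore good if its error is at most $\eta/8$ at all $(N+1)^d$ grid points.

Apply (A.3) with $\varepsilon=\eta/8$ and $q=\lceil(\log m)^4\rceil$, which is at most $p/2$ for large $m$. The probability that some block is not good is at most

$$\frac np(N+1)^d\Big\{4e^{-(\log m)^2/512}+22(1+32\log m)^{1/2}q\,\alpha_{\lfloor p/(2q)\rfloor}\Big\}.$$

The contribution of the first term tends to zero. That of the second vanishes for large $m$ if $a=\infty$. If $a<\infty$, it is $O\{(\log m)^C\,m\,\ell_m(a)^{-1-a}\}$ for some constant $C$. This tends to zero because $m\,\ell_m(a)^{-1-a}\le e^{-\sqrt{\log m}}$. The first claim follows.

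For the second claim, choose $x$ with $F(x)\ne G(x)$. By stationarity and the law of large numbers,

$$F_{k^\star-L_m+1:k^\star}(x)-F_{k^\star+1:k^\star+L_m}(x)\to F(x)-G(x)$$

in probability, while $1/\log m\to0$. ∎

**Proof of Proposition 3.2.** The first three steps follow the classical blocking argument for maxima (Loynes, 1965; Leadbetter, Lindgren and Rootzén, 1983, Chapter 3).

Let $g=3w$ and $Q_j(z)=\mathbb P(W_1\le z,\dots,W_j\le z)$. If one event depends on $(W_k)_{k\le i}$ and another on $(W_k)_{k>i+g}$, their covariance is at most $\alpha_w$ in absolute value, as is seen by conditioning on $(V_k)$. All $o(1)$ terms below are uniform in $z$ and $z'$.

*Step 1.* Let $j\ge2Ng$. The difference $Q_j(z)-Q_{j+g}(z)$ is the probability that $z$ is exceeded on $\{j+1,\dots,j+g\}$ but not on $\{1,\dots,j\}$. The latter set contains $N$ intervals of length $g$ separated by $g$ indices from each other and from the former set. Hence

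$$0\le Q_j-Q_{j+g}\le Q_g^N(1-Q_g)+N\alpha_w\le1/N+N\alpha_w.$$

Since $g=o(m)$ and $N$ is arbitrary, $Q_j-Q_{j+g}=o(1)$ whenever $j/m$ is bounded away from zero.

*Step 2.* Let $J$ and $J'$ be consecutive intervals of indices, with $|J|/m$ bounded away from zero. Remove the last $g$ indices of $J$. Step 1 and the covariance bound give

$$\mathbb P\Big(\max_JW_k\le z,\ \max_{J'}W_k\le z'\Big)=Q_{|J|}(z)\,Q_{|J'|}(z')+o(1). \tag{A.4}$$

*Step 3.* Let $j=\lfloor mt_1\rfloor-2w+1$ and $j'=\lfloor mt\rfloor-\lfloor mt_1\rfloor$. Then $H_m=Q_j$ and $j'/j\to x:=t/t_1-1>0$.

Fix a large $N$ and put $i=\lfloor j/N\rfloor$. By (A.4), $Q_{pi}=Q_i^p+o(1)$ for each fixed $p\ge1$. With Step 1, this gives $H_m=Q_i^N+o(1)$, and so $Q_i=H_m^{1/N}+o(1)$. For $p=\lfloor Nx\rfloor-1$ and large $m$, we have $pi\le j'\le(p+3)i$. Therefore

$$H_m^{(p+3)/N}-o(1)\le Q_{j'}\le H_m^{p/N}+o(1).$$

As $y\to x$, $u^y\to u^x$ uniformly in $u\in[0,1]$. Letting $N\to\infty$ yields $Q_{j'}=H_m^x+o(1)$.

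*Step 4.* Let $M'=\max_{mt_1<k\le mt}W_k$, and let $M''$ be independent of $M$ with d.f. $H_m^x$. By Steps 2 and 3, the joint d.f.s of $(M,M')$ and $(M,M'')$ differ uniformly by $o(1)$.

Partition $\mathbb R$ into the quantiles of $H_m$ of orders $1/N,\dots,(N-1)/N$, taken as singletons, and the remaining open intervals. Each open interval has $H_m$-mass at most $1/N$. Each product of two cells has the same probability under both joint laws, up to $o(1)$.

The set $\{(z,z'):z'\le z\}$ lies between two unions of such products, which differ only by the squares of the open intervals. These squares have total probability at most $1/N$ under the law of $(M,M'')$. Since $N$ is arbitrary,

$$\mathbb P(M'\le M)=\mathbb P(M''\le M)+o(1)=\mathbb E\{H_m(M)^x\}+o(1).\qquad∎$$

**Proof of Proposition 3.3.** Under $H_0$, Proposition 3.1 shows that $Z_m(k)<w$ for all $k$, with probability tending to one. On that event and for large $m$, both procedures stop at the first $k\in(mt_1,mt_2]$ with $W_k>M$, where

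$$W_k=\#\{b\in B:\ell_m(b)\le Z_m(k)\}\ \text{ for }\tau^B,\qquad W_k=Z_m(k)+V_k\ \text{ for }\tau^{\rm rec}.$$

By Proposition 3.2, with $U=H_m(M)$,

$$\mathbb P(\tau_m>mt)=\mathbb EU^{\bar t/t_1-1}+o(1). \tag{A.5}$$

For $\tau^{\rm rec}$, $U$ is standard uniform and the expectation is $t_1/\bar t$. For $\tau^B$, let $K=|B|$ and $u_j=H_m(j-1)$. Then $U$ has the form described before (A.2), so the expectation is at least $1-\pi_K(\bar t/t_1)$.

Now assume $H_1$, with $c\in[t_1,t_2)$ and a pre-change sequence in $\mathcal P_a$. For $\tau^B$, let $b$ be the largest element of $B\cup\{a_0\}$ not exceeding $a$. For $\tau^{\rm rec}$, let $b=a$. Put $L_m=\ell_m(b)$.

All observations up to time $\lfloor mt_1\rfloor$ are pre-change. By Proposition 3.1, with probability tending to one,

$$\max_{2w\le k\le mt_1}Z_m(k)<L_m\le Z_m(k^\star+L_m).$$

For large $m$ we have $k^\star+L_m\le mt_2$, and both procedures have then stopped by time $k^\star+L_m$. Since $L_m=m^{1/(1+b)+o(1)}$, the bounds on the exponents follow. ∎

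## Appendix B: Auxiliary lemmas for the lower bounds

Fix two distinct d.f.s $F_0$ and $G$ with continuous margins. For $0<a<\infty$, let $\mathcal M_a$ be the set of functions $\mu:\{1,2,\dots\}\to[0,\infty)$ with $\|\mu\|_a<\infty$, where

$$\|\mu\|_a=\sum_{\ell\ge1}\ell^{1+a}|\mu(\ell)|.$$

It is a complete metric space in which the finitely supported functions are dense. If $a<b$, the inclusion $\mathcal M_b\subset\mathcal M_a$ is continuous. We write $\mathbf 1_L$ for the indicator of $\{L\}$.

Given $\mu\in\mathcal M_a$, let $\Pi$ be a Poisson process on $\mathbb Z\times\{1,2,\dots\}$ with mean $\mu(\ell)$ at $(i,\ell)$. A point $(i,\ell)$ has *site* $i$ and *covers* the indices $i+1,\dots,i+\ell$. Let $(Y_k)$ be i.i.d. with d.f. $F_0$ and $(Y_k')$ be i.i.d. with d.f. $G$, independent of each other and of $\Pi$. Put

$$X_k=Y'_k\ \text{ if } k\text{ is covered},\qquad X_k=Y_k\ \text{ otherwise}.$$

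Let $\mathbb P_\mu$ be the law of this stationary sequence. Let $\mathbb P_{\mu,k}$ be the law obtained when all observations after time $k$ are replaced by $Y'_{k+1},Y'_{k+2},\dots$.

**Lemma B.1.** *Let $\mu\in\mathcal M_a$.*

1. *The sequence belongs to $\mathcal P_a$, and to $\mathcal P_\infty$ if $\mu$ has finite support. The same bounds hold for its absolute regularity coefficients. Its contemporary d.f. differs from $G$.*
2. *For fixed $m$ and $k$, the probability under $\mathbb P_\mu$ or $\mathbb P_{\mu,k}$ of any event determined by $\tau_m$ is a continuous function of $\mu\in\mathcal M_a$.*

*Proof.* An index is uncovered with probability $v=\exp\{-\sum_\ell\ell\mu(\ell)\}>0$. The contemporary d.f. is thus $vF_0+(1-v)G\neq G$, and its margins are continuous.

Delete all points with negative sites. The resulting version of $(X_k)_{k\ge r}$ is independent of the original $(X_k)_{k\le0}$. It differs from the original $(X_k)_{k\ge r}$ with probability at most

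$$\sum_\ell\mu(\ell)(\ell-r)^+\le r^{-a}\|\mu\|_a.$$

Both mixing coefficients at lag $r$ are at most twice the left-hand side. This proves the first claim.

For the second, couple the Poisson processes for $\mu$ and $\mu'$ so that they share a component of intensity $\min(\mu,\mu')$. The expected number of unshared points covering one of $1,\dots,n$ is

$$\sum_\ell(n+\ell-1)|\mu(\ell)-\mu'(\ell)|\le n\|\mu-\mu'\|_a.$$

This bounds the total variation distance between the laws of $(X_1,\dots,X_n)$. ∎

For a procedure $\tau$ and an integer $L\ge1$, define the integrated probability of a late alarm,

$$e_{m,L}(\mu)=\int_{t_1}^{t_2}\mathbb P_{\mu,\lfloor mc\rfloor}(\tau_m>\lfloor mc\rfloor+L)\,dc.$$

It is continuous on $\mathcal M_a$ by Lemma B.1, and

$$\frac1m\sum_{mt_1\le k\le mt_2-1}\mathbb P_{\mu,k}(\tau_m>k+L)\le e_{m,L}(\mu). \tag{B.1}$$

By (2.3) and dominated convergence,

$$e_{m,\lceil m^\rho\rceil}(\mu)\to0\quad\text{if }\ \mathbb P_\mu\in\mathcal P_a\ \text{ and }\ \delta_\tau(a)<\rho<1. \tag{B.2}$$

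The next lemma turns pointwise statements such as (2.1) and (B.2) into locally uniform ones.

**Lemma B.2.** *Let $O\subset\mathcal M_a$ be open and nonempty. Let $f_m$ be continuous functions on $\mathcal M_a$ with $\limsup_mf_m(\mu)\le0$ for every $\mu$. For each $\varepsilon>0$, there are a nonempty open set $O'\subset O$ and an integer $m_0$ such that $f_m\le\varepsilon$ on $O'$ for all $m\ge m_0$.*

*Proof.* The closed sets $\bigcap_{m\ge m_0}\{f_m\le\varepsilon\}$, $m_0\ge1$, cover $O$. By Baire's theorem, one of them contains a nonempty open subset of $O$. ∎

## Appendix C: Proofs of Theorem 4.1 and its corollaries

**Proof of the first claim of Theorem 4.1.** Suppose that $\delta_\tau(a)<\rho<1/(1+a)$, so that $a<\infty$. Fix $\lambda,\varepsilon>0$. Put $L=\lceil m^\rho\rceil$ and $\nu_m=(\lambda/m)\mathbf 1_L$, and note that $\|\nu_m\|_a\to0$.

Apply Lemma B.2 to

$$f_m(\mu)=\max\{\mathbb P_\mu(\tau_m\le mt_2)-A(t_2),\ e_{m,L}(\mu)\},$$

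and pick $\mu$ in the resulting open set. For large $m$, $\mu+\nu_m$ is also in that set, so $f_m(\mu+\nu_m)\le\varepsilon$.

Realize $\mathbb P_{\mu+\nu_m}$ with independent Poisson processes for $\mu$ and $\nu_m$. Let $E_k$ be the event that the second has a point at site $k$. It has probability at most $\lambda/m$. Given $E_k$, the vector $(X_1,\dots,X_{k+L})$ has the same law as under $\mathbb P_{\mu+\nu_m,k}$, because $X_1,\dots,X_k$ only involve sites before $k$.

Split according to whether some $E_k$ with $mt_1\le k\le mt_2-L$ occurs. By (B.1),

$$1-A(t_2)-\varepsilon\le\mathbb P_{\mu+\nu_m}(\tau_m>mt_2)\le e^{-\lambda(t_2-t_1)}+\lambda\varepsilon+o(1).$$

Let $m\to\infty$, then $\varepsilon\to0$, then $\lambda\to\infty$. We obtain $A(t_2)\ge1$, a contradiction. ∎

The third claim rests on the following lemma.

**Lemma C.1.** *Let $\tau$ be $A$-valid. Suppose that $a_0<b_0<b_1<\dots<b_J\le\infty$, with $J\ge1$, and that*

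$$\delta_\tau(b_j)<\frac1{1+b_{j-1}},\qquad j=1,\dots,J. \tag{C.1}$$

*Then $\pi_J(t/t_1)\le A(t)$ for all $t\in I$.*

*Proof.* Fix $t\in(t_1,t_2]$, $\varepsilon>0$ and $\lambda_1,\dots,\lambda_J>0$. Put $\Lambda_j=\lambda_1+\dots+\lambda_j$.

*Step 1: the perturbations.* Choose $\rho_j$ with $\delta_\tau(b_j)<\rho_j<1/(1+b_{j-1})$. By the first claim of the theorem, $\rho_j>1/(1+b_j)$, so the $\rho_j$ decrease. Let $L_j=\lceil m^{\rho_j}\rceil$ and

$$\nu_m^j=\frac1m\sum_{i=j+1}^J\lambda_i\mathbf 1_{L_i},\qquad j=0,\dots,J,$$

so that $\nu_m^J=0$. For $i>j$ we have $\rho_i(1+b_j)<1$. Hence

$$\|\nu_m^j\|_{b_j}\to0,\qquad j=0,\dots,J-1. \tag{C.2}$$

*Step 2: a common base point.* By Lemma B.2, there is a nonempty open set $O_0\subset\mathcal M_{b_0}$ on which $\mathbb P_\mu(\tau_m\le mt)\le A(t)+\varepsilon$ for all $m$ beyond a fixed index.

Suppose that $O_{j-1}$ has been constructed, with $1\le j\le J-1$. The set $O_{j-1}\cap\mathcal M_{b_j}$ is open in $\mathcal M_{b_j}$. It is nonempty because $O_{j-1}$ contains a finitely supported function. By (B.2) and Lemma B.2, it contains a nonempty set $O_j$, open in $\mathcal M_{b_j}$, on which $e_{m,L_j}\le\varepsilon$ for all $m$ beyond a fixed index.

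Choose a finitely supported $\mu\in O_{J-1}$. It belongs to every $O_j$. By (C.2), $\mu+\nu_m^j\in O_j$ for large $m$ and all $j<J$. Also $e_{m,L_J}(\mu)\to0$, by (B.2). So, for large $m$,

$$\mathbb P_{\mu+\nu_m^0}(\tau_m\le mt)\le A(t)+\varepsilon,\qquad e_{m,L_j}(\mu+\nu_m^j)\le\varepsilon,\quad j=1,\dots,J. \tag{C.3}$$

*Step 3: an episode longer than all earlier ones forces an alarm.* Realize $\mathbb P_{\mu+\nu_m^0}$ with independent Poisson processes $\Pi,\Pi_1,\dots,\Pi_J$, where $\Pi$ has intensity $\mu$ and $\Pi_i$ has intensity $(\lambda_i/m)\mathbf 1_{L_i}$. Let $\sigma_j$ be the first nonnegative site of a point of $\Pi_1,\dots,\Pi_j$. Let $\Omega_j$ be the event that these $j$ processes have no site in $[-L_1,-1]$. Then $\mathbb P(\Omega_j)\to1$ and $\mathbb P(\sigma_j=k)\le\Lambda_j/m$.

Condition on $\Omega_j\cap\{\sigma_j=k\}$, an event that only involves $\Pi_1,\dots,\Pi_j$. These processes then cover none of $1,\dots,k$. They cover all of $k+1,\dots,k+L_j$, since $L_i\ge L_j$ for $i\le j$. The other processes have total intensity $\mu+\nu_m^j$. So the conditional law of $(X_1,\dots,X_{k+L_j})$ is its law under $\mathbb P_{\mu+\nu_m^j,k}$. By (B.1) and (C.3),

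$$\mathbb P(mt_1\le\sigma_j\le mt-L_1,\ \tau_m>mt)\le\Lambda_j\varepsilon+o(1).$$

Summing over $j$ and using the first part of (C.3), we get

$$\mathbb P(mt_1\le\sigma_j\le mt-L_1\text{ for some }j)\le A(t)+(1+J\Lambda_J)\varepsilon+o(1). \tag{C.4}$$

*Step 4: the limit.* The vector $(\sigma_j/m)_{j\le J}$ converges in law to $(\bar\sigma_j)_{j\le J}$. Here $\bar\sigma_j$ is the first arrival in the first $j$ of $J$ independent Poisson processes on $[0,\infty)$ with rates $\lambda_1,\dots,\lambda_J$.

The $\bar\sigma_j$ are nonincreasing in $j$. Decompose according to the largest $j$ with $\bar\sigma_j\ge t_1$, and put $\Lambda_{J+1}=\infty$. The left-hand side of (C.4) then converges to

$$\sum_{j=1}^J\big(e^{-\Lambda_jt_1}-e^{-\Lambda_{j+1}t_1}\big)\big(1-e^{-\Lambda_j(t-t_1)}\big).$$

This limit depends on neither $\mu$ nor $\varepsilon$, so it is at most $A(t)$. With $u_{J+1-j}=e^{-\Lambda_jt_1}$, it is the sum in (2.5) at $t/t_1$. Every choice of $0<u_1<\dots<u_J<1$ arises in this way, and the lemma follows by continuity. ∎

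**Proof of the second and third claims of Theorem 4.1.** If $K^*=\infty$, Proposition 2.1 gives $A(t)\ge1-t_1/t$ on $I$. Since $A$ is nondecreasing, the second claim and the converse part of the third follow from Proposition 3.3.

Let now $K^*<\infty$ and let $\tau$ be $A$-valid. Starting from $a_0$, define recursively

$$D_j=\{a\in(a_0,\infty]:\ \delta_\tau(a)<1/(1+a_j)\},\qquad a_{j+1}=\inf D_j,$$

and stop when $D_j$ is empty. This happens in particular if $a_j=\infty$. By the first claim, $a_{j+1}\ge a_j$.

Suppose that $D_0,\dots,D_{J-1}$ are nonempty, and pick $b_J\in D_{J-1}$. For $j=J-1,\dots,1$ in turn, pick $b_j\in D_{j-1}$ so close to $a_j$ that $\delta_\tau(b_{j+1})<1/(1+b_j)$. This is possible because $b_{j+1}\in D_j$. Finally, pick $b_0>a_0$ with $\delta_\tau(b_1)<1/(1+b_0)$. Then (C.1) holds, and the first claim shows that the $b_j$ increase strictly. Lemma C.1 gives $J\le K^*$.

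The recursion therefore stops with $D_J=\emptyset$ for some $J\le K^*$. Let $B=\{a_1,\dots,a_J\}\setminus\{a_0\}$. Given $a>a_0$, let $j\le J$ be the largest index with $a_j\le a$. Either $j=J$ or $a<a_{j+1}$, and in both cases $a\notin D_j$. Hence $\delta_\tau(a)\ge1/(1+a_j)=\delta_B(a)$. ∎

**Proof of Corollary 4.2.** Each $\pi_K$ is nondecreasing, which gives the first claim by Proposition 2.1. That proposition also shows that $\pi_K(t)\le1-e^{-h(t-1)}$ on $[1,T+1]$ if and only if $h_K\le h$.

Condition (4.1) with $s=1$ is (2.1), so it remains to verify (4.1) for our procedures. For $\tau^{\rm rec}$,

$$\mathbb P(\tau_m>mt\mid\tau_m>ms)\to s/t\ge e^{-(t-s)}.$$

For $\tau^B$, use (A.5). Nondecreasing functions of $U$ are nonnegatively correlated, so (A.2) gives

$$\mathbb EU^{t-1}\ge\mathbb EU^{s-1}\,\mathbb EU^{t-s}\ge e^{-h_{|B|}(t-s)}\,\mathbb EU^{s-1}.$$

By (A.2) again, $\mathbb EU^{s-1}$ is bounded away from zero, and (4.1) follows. ∎

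**Proof of Corollary 4.3.** Let $p$ be the infimum. Choose $b>a_0$ with $\rho<1/(1+b)$, fix $\lambda,\varepsilon>0$, and put $L=\lceil m^\rho\rceil$ and $\nu_m=(\lambda/m)\mathbf 1_L$. By Lemma B.2 in $\mathcal M_b$, there is a finitely supported $\mu$ such that $\mathbb P_{\mu+\nu_m}(\tau_m\le n)\le\alpha+\varepsilon$ for large $m$.

The conditioning argument in Step 3 of the proof of Lemma C.1, with $J=1$, gives

$$\alpha+\varepsilon\ge\sum_{m\le k\le n-L}\mathbb P(\sigma_1=k)\,\mathbb P_{\mu,k}(\tau_m\le k+L)-o(1).$$

Since $m\,\mathbb P(\sigma_1=\lfloor mc\rfloor)\to\lambda e^{-\lambda c}$, Fatou's lemma yields $\alpha+\varepsilon\ge p\,e^{-\lambda}(1-e^{-\lambda T})$. Let $\varepsilon\to0$ and maximize over $\lambda$ to obtain $\alpha\ge p\,\pi_1(T+1)$.

For an open-end procedure, apply this bound to its truncation at $\lfloor m(T+1)\rfloor$ and let $T\to\infty$. ∎

## Appendix D: Proof of Theorem 4.5

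*The constructions.* Suppose that $tS(t)$ is nonincreasing on $I$. Then $t\mapsto\bar t\,S(t)/t_1$ is continuous and nonincreasing on $[1,T+1]$, and equals one at $t=1$. Let $\zeta>1$ have this survival function on $[1,T+1]$ and be independent of everything else.

Put $\tau_m=\min(\tau_m^{\rm rec},\lceil m\zeta\rceil)$, with values above $n$ replaced by $\infty$. By Proposition 3.3, $\mathbb P(\tau_m>mt)\to S(t)$ under $H_0$, and $\delta_\tau(a)\le1/(1+a)$. Theorem 4.1 gives equality, which proves the first claim.

For arbitrary $S$, use $\tau^\emptyset$ instead of $\tau^{\rm rec}$ and let $\zeta$ have survival function $S$. This gives an $A$-exact procedure with $\delta_\tau\le1/(1+a_0)$.

*The lower bound.* Let $\tau$ be $A$-exact, with $\delta_\tau(a)<1/(1+a_0)$ for some $a$, and hence for $a=\infty$. We show that $tS(t)\le sS(s)$ whenever $t_1\le s<t\le t_2$.

Choose $b>a_0$ and $\rho$ with $\delta_\tau(\infty)<\rho<1/(1+b)$. Fix $\varepsilon\in(0,1)$, and put $L=\lceil m^\rho\rceil$ and $\nu_m=(\sqrt\varepsilon/m)\mathbf 1_L$. Apply Lemma B.2 in $\mathcal M_b$ to

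$$f_m(\mu)=\max_{x\in\{s,t\}}|\mathbb P_\mu(\tau_m>mx)-S(x)|.$$

Since $\|\nu_m\|_b\to0$, there is a finitely supported $\mu$ with $f_m(\mu)\le\varepsilon$ and $f_m(\mu+\nu_m)\le\varepsilon$ for large $m$.

Realize $\mathbb P_{\mu+\nu_m}$ with independent Poisson processes for $\mu$ and $\nu_m$, and delete the points of the second that have negative sites. This changes the law of $(X_1,\dots,X_n)$ by $o(1)$ in total variation. For $x\in\{s,t\}$, let $N_x$ count the points of the second process at sites $0,\dots,\lfloor mx\rfloor-1$. It is Poisson with mean $z=\sqrt\varepsilon\lfloor mx\rfloor/m$. Put

$$g_r(x)=\mathbb P(\tau_m>mx\mid N_x=r).$$

We have $g_0(x)=\mathbb P_\mu(\tau_m>mx)$, so $|g_0(x)-S(x)|\le\varepsilon$. We also have

$$\Big|\sum_{r\ge0}\mathbb P(N_x=r)\{g_r(x)-S(x)\}\Big|\le\varepsilon+o(1).$$

As $\mathbb P(N_x\ge2)\le z^2/2$, it follows that $ze^{-z}|g_1(x)-S(x)|\le2\varepsilon+z^2/2+o(1)$. Hence, for a constant $C$ that depends only on $T$,

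$$\limsup_m|g_1(x)-S(x)|\le C\sqrt\varepsilon,\qquad x\in\{s,t\}. \tag{D.1}$$

Given $N_t=1$, the site $\kappa$ of the single point is uniform on $\{0,\dots,\lfloor mt\rfloor-1\}$. We bound $g_1(t)$ by splitting according to $\kappa$.

- Given $\kappa<\lfloor ms\rfloor$, the probability of $\{\tau_m>ms\}$ is $g_1(s)$. These sites contribute at most $g_1(s)\lfloor ms\rfloor/\lfloor mt\rfloor$.
- Given $\kappa=k\in[ms,mt-L]$, the first $k+L$ observations have their law under $\mathbb P_{\mu,k}$. By (B.1), these sites contribute at most $e_{m,L}(\mu)$, which tends to zero by (B.2).
- The remaining $O(L)$ sites contribute $o(1)$.

Thus $g_1(t)\le(s/t)\,g_1(s)+o(1)$. By (D.1), $S(t)\le(s/t)S(s)+2C\sqrt\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎
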